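# Exact conic quadratic robust counterparts of conic quadratic constraints with additive ellipsoidal implementation errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that an arbitrary conic quadratic constraint with additive ellipsoidal implementation error has an exact robust counterpart consisting of two explicit conic quadratic constraints. Ben-Tal and den Hertog (2011) found a conic quadratic counterpart for convex quadratic constraints, but their system for conic quadratic constraints contains a nonconvex inequality. Our system is built from one extreme eigenvalue and one matrix factorization, and it is jointly convex in the decision and the error radius. When the coefficient matrix has full row rank and at least three rows, we determine exactly when one conic quadratic constraint is enough; generically it is not. For errors in an intersection of concentric ellipsoids we obtain an exact system with linearly many cones, provided the quadratic forms involved are simultaneously diagonalizable. An example shows that additivity of the error cannot be dropped.

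**Keywords:** robust optimization, implementation error, Lorentz cone, conic quadratic representation, hidden convexity

**JEL Classification:** C61

## 1 Introduction

A computed decision $x$ is often realized as $x+a$, where the error $a$ is only known to lie in a set $U$. Robust Optimization [2] then replaces each constraint by its *robust counterpart* (RC), the requirement that it hold for every $a\in U$. Ideally the RC belongs to the same class as the nominal constraint, so that the same solver applies. We study this question for a conic quadratic constraint:

$$\|Q(x+a)-q\|\le p^T(x+a)-r\qquad\forall\,a\in U. \tag{1}$$

Here $Q\in\mathbb R^{m\times n}$ and the norm is Euclidean. The basic case is $U=\{a: a^TAa\le\rho^2\}$ with $A\succ0$.

Ben-Tal and den Hertog [3] settled the special case of a convex quadratic constraint. Their Lemma 14 writes its RC as $n$ small conic quadratic constraints, one convex quadratic constraint and linear constraints. For the general constraint (1), their Lemma 15 gives a system with a nonconvex inequality, which they call "nearly" conic quadratic. Their applications to linear optimization with uncertain coefficients and to Taguchi's method inherit this nonconvexity. Their approach is developed further in [4]; our comparisons refer to [3].

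Exact convex descriptions of (1) are available through linear matrix inequalities (LMIs). A small LMI suffices when the two sides of the constraint are perturbed independently [2, Chapter 6], but in (1) the same error enters both sides. That situation is covered by Hildebrand's description of Lorentz-positive maps [10], an LMI of order $mn$ with $mn(m-1)(n-1)/4$ extra variables. Burer and Anstreicher [7] report that it is impractical when $m$ and $n$ exceed about 30. The counterparts of Bertsimas and Sim [6] remain conic quadratic, but are approximations.

There are also many convex reformulations of a nonconvex quadratic problem with one constraint, see [5, 8, 11, 12]. They convexify the worst-case problem in $a$ for fixed $x$. For a convex quadratic constraint, dualizing then gives a convex RC. For (1) it does not directly do so, because the squared constraint is not convex in $x$.

We obtain the following results.

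1. For one ellipsoid and arbitrary $Q,q,p,r$, constraint (1) is equivalent to **two** conic quadratic constraints, of dimensions $m+1$ and $m+2$, with $m+1$ extra variables (Theorem 5). The radius $\rho$ may be a variable.
2. If $m\ge2$ and $p^T$ and the rows of $Q$ are linearly independent, then two is the least possible number of cones, outside an explicit exceptional family (Theorems 4 and 5).
3. For any number of concentric ellipsoids whose matrices are simultaneously diagonalizable together with $Q^TQ-pp^T$, at most $2n+1$ cones give the exact RC (Theorem 7 and Corollary 8).
4. With one relative error component, an RC can fail to have any conic quadratic representation (Proposition 10).

To our knowledge, no exact conic quadratic form of (1) was known for general data.

The idea is to eliminate $a$ first and then convexify in the dual variable of the cone, so that $x$ enters linearly throughout. The convexification device is not ours. Adding a multiple of the cone's quadratic form until a kernel direction appears is the aggregation method of Burer and Kılınç-Karzan [8]; see also the eigenvalue shift in [11]. We prove directly the instance that we need.

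Section 2 treats the underlying geometric problem, and Section 3 derives the robust counterparts. Section 4 concerns globalized robustness, Section 5 gives applications, and Section 6 states what remains open here.

## 2 Ellipsoids inside the Lorentz cone

Write $y=(y_0,\bar y)\in\mathbb R\times\mathbb R^m$, and let

$$L=\{y:\|\bar y\|\le y_0\},\qquad J=\operatorname{diag}(1,-1,\dots,-1),\qquad e_0=(1,0,\dots,0).$$

The cone $L$ is self-dual and is generated by its boundary $\partial L$, on which $y^TJy=0$. A *conic quadratic constraint* requires an affine function to take its value in a Lorentz cone of some dimension. A *conic quadratic representation* of a set consists of finitely many such constraints and linear constraints, possibly with extra variables.

Throughout this section $B$ is a nonzero $(m+1)\times n$ matrix with first row $b^T$ and remaining rows $\bar B$. For $\rho\ge0$ we study the condition

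$$y+Bz\in L\qquad\forall\,z:\ \|z\|\le\rho. \tag{2}$$

### 2.1 A shifted quadratic form

Let $\lambda_*=\max\{0,\lambda_{\max}(-B^TJB)\}$. For $\lambda\ge\lambda_*$ define

$$\kappa=\sqrt{\lambda+\|b\|^2},\qquad h=\bar Bb/\kappa,\qquad G=\lambda I-\bar B\bar B^T+hh^T,\qquad d=(\kappa,h).$$

**Lemma 1** *We have $\kappa>0$, $d\in L$, $G\succeq0$, and*

$$N:=BB^T+\lambda J=dd^T-\begin{pmatrix}0&0\\0&G\end{pmatrix}. \tag{3}$$

**Proof:** Since $\lambda\ge\lambda_*$,

$$\bar B^T\bar B\preceq W:=\lambda I+bb^T.$$

If $\kappa=0$, then $W=0$ and so $B=0$, which is excluded. Next, $\|\bar Bb\|^2\le b^TWb=\kappa^2\|b\|^2$. Hence $\|h\|\le\|b\|\le\kappa$, that is, $d\in L$.

Let $\lambda>0$. Then $\bar BW^{-1/2}$ has spectral norm at most one, so $\bar BW^{-1}\bar B^T\preceq I$. As $W^{-1}=(I-bb^T/\kappa^2)/\lambda$, this says $G\succeq0$. For $\lambda=0$ the same conclusion follows by letting $\lambda\downarrow0$, because $\kappa>0$. Identity (3) follows by comparing blocks. $\square$

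### 2.2 A description by two cones

Consider the following system in $\tau\in\mathbb R$ and $w\in\mathbb R^m$:

$$\begin{cases}\|\bar y-\tau h+G^{1/2}w\|\le y_0-\kappa\tau\\ \|(w,\rho)\|\le\tau.\end{cases} \tag{4}$$

**Theorem 2** *(a) For $\lambda=\lambda_*$, condition (2) holds if and only if (4) is solvable.*

*(b) For $\lambda>\lambda_*$, solvability of (4) implies (2). If $\lambda_*>0$, then (4) is solvable whenever (2) holds with radius $\rho\sqrt{\lambda/\lambda_*}$.*

**Proof:** By self-duality of $L$ and minimization over $z$, condition (2) is equivalent to

$$\xi^Ty\ge\rho\|B^T\xi\|\qquad\forall\,\xi\in L. \tag{5}$$

For $\xi\in L$ put

$$\varphi_\lambda(\xi)=\sqrt{\xi^TN\xi}=\sqrt{\|B^T\xi\|^2+\lambda\,\xi^TJ\xi}.$$

Then $\varphi_\lambda(\xi)\ge\|B^T\xi\|$, with equality on $\partial L$. Hence (5) is implied by

$$\xi^Ty\ge\rho\,\varphi_\lambda(\xi)\qquad\forall\,\xi\in L. \tag{6}$$

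**Step 1: for $\lambda=\lambda_*$, (5) implies (6).** If $\lambda=0$ the two conditions coincide. Otherwise take a unit vector $v$ with $B^TJBv=-\lambda v$, and put $k=JBv$. Then

$$k^TJk=-\lambda<0,\qquad Nk=B(B^TJBv)+\lambda Bv=0.$$

Fix $\xi\in L$. Neither $k$ nor $-k$ belongs to $L$, so the line $\xi+\mathbb Rk$ meets $L$ in a compact segment. Its endpoints $\xi^\pm$, which may coincide, lie on $\partial L$. Since $Nk=0$, the function $\varphi_\lambda$ is constant on the segment. By (5),

$$(\xi^\pm)^Ty\ge\rho\|B^T\xi^\pm\|=\rho\,\varphi_\lambda(\xi^\pm)=\rho\,\varphi_\lambda(\xi).$$

As $\xi$ is a convex combination of $\xi^+$ and $\xi^-$, we obtain (6).

**Step 2: for every $\lambda\ge\lambda_*$, (6) holds if and only if (4) is solvable.** By Lemma 1 we have $d^T\xi\ge0$ on $L$. Hence (3) gives

$$\Lambda:=\{(\xi,t):\xi\in L,\ |t|\le\varphi_\lambda(\xi)\}=\{(\xi,t):\xi\in L,\ \|(G^{1/2}\bar\xi,t)\|\le d^T\xi\}.$$

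Condition (6) says that $(y,-\rho)$ lies in the dual cone $\Lambda^*$.

The cone $\Lambda$ is the preimage of a product of two Lorentz cones under a linear map. This map sends $(e_0,0)$ into the interior of the product, because $\kappa>0$. Therefore $\Lambda^*$ is the image of the product under the adjoint map, with no closure needed [13, Corollary 16.3.2]. Thus (6) holds if and only if

$$y=y'+\tau d-(0,G^{1/2}w)$$

for some $y'\in L$ and some $(\tau,w)$ with $\|(w,\rho)\|\le\tau$. This is (4).

The two steps prove (a) and the first claim of (b). For the second claim, note that $\varphi_\lambda^2\le(\lambda/\lambda_*)\varphi_{\lambda_*}^2$ on $L$. Step 1, applied with the larger radius, therefore yields (6). $\square$

Geometrically, the centres of the translates of the ellipsoid that fit in $L$ form the sum of $L$ and a linear image of a solid hyperboloid sheet.

**Example.** Let $m=2$, $B=\operatorname{diag}(12,5,3)$ and $\rho=1$. Then $\lambda_*=25$, $\kappa=13$, $h=0$ and $G=\operatorname{diag}(0,16)$. So

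$$\|(y_1+5z_1,\ y_2+3z_2)\|\le y_0+12z_0\qquad\forall\,z:\ \|z\|\le1$$

holds if and only if there are scalars $\tau,w$ with

$$\|(y_1,\ y_2+4w)\|\le y_0-13\tau,\qquad\|(w,1)\|\le\tau. \qquad\square$$

### 2.3 When one cone is enough

We first show that a single cone produces only piecewise quadratic boundaries, even after projection.

**Lemma 3** *Let $C\subseteq\mathbb R^{m+1}$ have a representation with one conic quadratic constraint and finitely many linear constraints and extra variables. Then $C\setminus\operatorname{int}C$ is covered by the zero sets of finitely many nonzero polynomials of degree at most two.*

**Proof:** Write $C=\pi(\{z\in\Pi:\Phi(z)\in L'\})$. Here $\pi$ is a coordinate projection, $\Pi$ is a polyhedron, $\Phi$ is affine, and $L'$ is a Lorentz cone with matrix $J'$. Call an affine subspace *full* if $\pi$ maps it onto $\mathbb R^{m+1}$. The projection of a subspace that is not full lies in a hyperplane.

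Let $y=\pi(z)\notin\operatorname{int}C$ with $z$ feasible. Let $F$ be the face of $\Pi$ with $z\in\operatorname{ri}F$, and let $V$ be its affine hull. There are finitely many faces, so it suffices to place $y$ in one of finitely many zero sets determined by $V$.

The restriction of $\pi$ to a full subspace is an open map. This gives the following fact.

(∗) If $V'\subseteq V$ is full and $z'\in V'\cap\operatorname{ri}F$ projects to $y$, then $\Phi$ does not map any neighbourhood of $z'$ in $V'$ into $L'$.

If $V$ is not full, we are done. Otherwise (∗) gives $\Phi(z)\in\partial L'$, and there are two cases.

- **Case I: $\Phi(z)=0$.** By (∗), the subspace $V\cap\Phi^{-1}(0)$ is not full. Its projection contains $y$.

- **Case II: $\Phi(z)\ne0$.** Put $g=\Phi^TJ'\Phi$. Then $g(z)=0$, and near $z$ the condition $\Phi\in L'$ is equivalent to $g\ge0$. The derivative of $g$ along the fibres of $\pi|_V$ vanishes at $z$. Otherwise a nearby point of the same fibre would have $g>0$, contrary to (∗).

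  The points of $V$ where this derivative vanishes form an affine subspace $V_1$ containing $z$. If $V_1$ is not full, we are done. If it is full, then $g$ is constant on the fibres of $\pi|_{V_1}$. So $g=f\circ\pi$ on $V_1$ for a polynomial $f$ of degree at most two. We have $f(y)=0$, and $f\ne0$ by (∗). $\square$

**Theorem 4** *Let $m\ge2$ and $\rho>0$, and let $C$ be the set of all $y$ satisfying (2). Then $C$ has a representation with at most one conic quadratic constraint, of any dimension, if and only if*

$$BB^T=\ell\ell^T+cJ\qquad\text{for some }\ell\in\mathbb R^{m+1},\ c\in\mathbb R. \tag{7}$$

**Proof:** By scaling we may take $\rho=1$.

Suppose (7) holds. It suffices to impose (5) on $\partial L$, where $\|B^T\xi\|=|\ell^T\xi|$. Hence $C=\{y:y\pm\ell\in L\}$. If $\ell$ or $-\ell$ lies in $L$, then $C$ is a translate of $L$. Otherwise an automorphism of $L$ maps $\ell$ to $(0,\beta,0,\dots,0)$ with $\beta>0$. In these coordinates $C$ is represented by

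$$t\ge\beta+y_1,\qquad t\ge\beta-y_1,\qquad\|(t,y_2,\dots,y_m)\|\le y_0.$$

For the converse we use a standard observation. Since $m\ge2$, the set $\partial L\setminus\{0\}$ is a connected analytic manifold. A polynomial vanishing on a nonempty open part of it therefore vanishes on $\partial L$. Evaluation at $(1,\pm\bar\xi)$ with $\|\bar\xi\|=1$ shows that a linear form with this property is zero, and that a quadratic form with this property is a multiple of $\xi^TJ\xi$.

Let $\lambda=\lambda_*$. For $\xi\in\partial L$ with $B^T\xi\ne0$, and for $t>\lambda/\|B^T\xi\|$, put

$$y(\xi,t)=\frac{BB^T\xi}{\|B^T\xi\|}+tJ\xi,\qquad\tau=\frac{d^T\xi}{\|B^T\xi\|},\qquad w=\frac{G^{1/2}\bar\xi}{\|B^T\xi\|}.$$

By Lemma 1 we have $\tau\ge0$, $\tau^2-\|w\|^2=1$, and

$$y(\xi,t)-\tau d+(0,G^{1/2}w)=\Big(t-\frac{\lambda}{\|B^T\xi\|}\Big)J\xi\in L.$$

So $y(\xi,t)\in C$ by Theorem 2. It is not an interior point, because it satisfies (5) with equality at $\xi$.

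Now suppose that one cone suffices. By Lemma 3, the parameter set of pairs $(\xi,t)$ is covered by finitely many relatively closed sets of the form $f(y(\xi,t))=0$. One of them has nonempty interior. So some nonzero polynomial $f(y)=y^THy+2g^Ty+\gamma$ vanishes at $y(\xi,t)$ for all $\xi$ in a nonempty open part $\Omega$ of $\partial L\setminus\{0\}$ and all $t$ in an interval.

The coefficient of $t^2$ gives $\xi^TJHJ\xi=0$ on $\Omega$, so $H=\alpha J$ for some $\alpha$. The coefficient of $t$ then gives

$$\alpha\|B^T\xi\|+g^TJ\xi=0\qquad\text{on }\Omega.$$

If $\alpha=0$, then $g=0$ and $\gamma=0$, a contradiction. Thus $\|B^T\xi\|=\ell^T\xi$ on $\Omega$, with $\ell=-Jg/\alpha$. The quadratic form with matrix $BB^T-\ell\ell^T$ vanishes on $\Omega$, which proves (7). $\square$

In the example above, $BB^T-cJ=\operatorname{diag}(144-c,\,25+c,\,9+c)$ has rank at least two for every $c$. Both cones are therefore needed.

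## 3 Conic quadratic constraints under implementation error

Put

$$P=\begin{pmatrix}p^T\\Q\end{pmatrix},\qquad y(x)=\begin{pmatrix}p^Tx-r\\Qx-q\end{pmatrix},\qquad D=Q^TQ-pp^T=-P^TJP.$$

Then (1) says that $y(x)+Pa\in L$ for all $a\in U$. We assume $P\ne0$, since otherwise (1) involves neither $x$ nor $a$.

### 3.1 One ellipsoid

The following theorem is our main result.

**Theorem 5** *Let $U=\{a:a^TAa\le\rho^2\}$ with $A\succ0$ and $\rho\ge0$. Define*

$$\lambda=\min\{t\ge0:tA\succeq D\},\qquad\kappa=\sqrt{\lambda+p^TA^{-1}p},$$

$$h=QA^{-1}p/\kappa,\qquad G=\lambda I-QA^{-1}Q^T+hh^T.$$

*(a) We have $\kappa>0$ and $G\succeq0$. Constraint (1) holds if and only if there exist $\tau\in\mathbb R$ and $w\in\mathbb R^m$ with*

$$(RC)\quad\begin{cases}\|Qx-q-\tau h+G^{1/2}w\|\le p^Tx-r-\kappa\tau\\ \|(w,\rho)\|\le\tau.\end{cases}$$

*(b) Suppose that $m\ge2$, $\rho>0$ and $P$ has full row rank. Then the set of $x$ satisfying (1) has a representation with fewer than two conic quadratic constraints if and only if $PA^{-1}P^T=\ell\ell^T+cJ$ for some $\ell$ and $c$.*

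**Proof:** With $B=PA^{-1/2}$, constraint (1) is (2) for $y=y(x)$. Moreover $-B^TJB=A^{-1/2}DA^{-1/2}$, so $\lambda=\lambda_*$. Part (a) now follows from Lemma 1 and Theorem 2.

In (b), the affine map $x\mapsto y(x)$ is onto. So the robust feasible set is the preimage of the set $C$ of Theorem 4, and $C$ is its image. Affine images and preimages need no additional cones, so Theorem 4 applies. $\square$

The exceptional matrices in (b) depend on $m+2$ parameters, whereas symmetric matrices of order $m+1$ have $(m+1)(m+2)/2$. Under the hypotheses of (b), two cones are thus generically necessary.

The quantities $\lambda,\kappa,h,G$ do not depend on $x,q,r$ or $\rho$. Hence $(RC)$ is conic quadratic in all of these jointly. Any matrix $F$ with $FF^T=G$ may replace $G^{1/2}$, since both map Euclidean balls centred at the origin onto the same ellipsoids. If $\lambda>0$ is overestimated by a factor $1+\varepsilon$, then by Theorem 2(b) the system remains safe and loses at most a factor $\sqrt{1+\varepsilon}$ in the radius.

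A convex quadratic constraint $\|Rx\|^2+2e^Tx\le f$ is the special case

$$\|(2Rx,\ f-2e^Tx-1)\|\le f-2e^Tx+1.$$

Theorem 5 therefore contains the conic quadratic representability result of [3, Lemma 14]. It also replaces the nonconvex system of [3, Lemma 15].

### 3.2 Several ellipsoids

We now consider error sets of the form

$$U=\{Sz:(z_1^2,\dots,z_n^2)\in T\}. \tag{8}$$

Here $T\subseteq\mathbb R^n_+$ is compact and convex and contains a strictly positive vector. The matrix $S$ is nonsingular and satisfies $S^TDS=\operatorname{diag}(\delta_1,\dots,\delta_n)$. We order the indices so that $\delta_i>0$ exactly for $i\le k$.

Passing to squared variables and choosing their signs is the hidden convexity technique of [5, 3]; see [14] for later exactness results for quadratic problems. The additional task here is to keep the resulting system convex in $x$ for a conic constraint. We use a normal form.

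**Lemma 6** *There are linear coordinates on $\mathbb R^{m+1}$ of one of the following two types.*

- *Type $\epsilon=1$: coordinates $(v,\zeta)\in\mathbb R\times\mathbb R^m$, in which $L=\{\|\zeta\|\le v\}$.*
- *Type $\epsilon=0$: coordinates $(u,v,\zeta)\in\mathbb R^2\times\mathbb R^{m-1}$, in which $L=\{\|\zeta\|^2\le2uv,\ u,v\ge0\}$.*

*In these coordinates, adding $PSz$ increases $\zeta_i$ by $\sqrt{\delta_i}\,z_i$ for $i\le k$, increases $v$ by $\sum_{i>k}g_iz_i$ for certain constants $g_i$, and changes nothing else.*

**Proof:** The columns $b_i$ of $PS$ are pairwise $J$-orthogonal, with $b_i^TJb_i=-\delta_i$. Take $b_i/\sqrt{\delta_i}$, $i\le k$, as the basis vectors for $\zeta_1,\dots,\zeta_k$. On their $J$-orthogonal complement $E$, the form $J$ is nondegenerate with exactly one positive eigenvalue.

The remaining columns span a subspace of $E$ on which $J$ is positive semidefinite. This subspace meets $\{y_0=0\}$ only in the origin, so its dimension is at most one. Hence $b_i=g_ie$ for $i>k$, with some nonzero $e\in E\cap L$.

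If $e^TJe>0$, normalize $e$ and extend it to a $J$-orthonormal basis of $E$. This gives type 1.

If $e^TJe=0$, choose $e'\in E\cap\partial L$ with $e^TJe'=1$. Extend $e,e'$ by a $J$-orthonormal basis of their complement in $E$, on which $J$ is negative definite. This gives type 0, with $u$ the coefficient of $e'$. In both types, $v$ is the coefficient of $e$. $\square$

From now on $v$ and $\zeta$ are the coordinates of $y(x)$, so they are affine in $x$. In type 0 the same holds for $u$. In type 1, $u$ is an extra variable. Let $\zeta'$ collect the entries of $\zeta$ after the first $k$, and put $\sigma_T(\mu)=\max_{t\in T}\mu^Tt$. We write

$$\mathcal R=\{(s,w,\eta):s,w\ge0,\ \|\eta\|^2\le2sw\}$$

for the rotated Lorentz cone of the appropriate dimension.

**Theorem 7** *For $U$ as in (8), constraint (1) holds if and only if the following system is solvable in $s,w,\mu$ (and $u$, in type 1):*

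$$(RC_T)\quad\begin{cases}\frac{\epsilon}{2}u+\sum_{i=0}^nw_i+\sigma_T(\mu)\le v\\ (s_i,w_i,\zeta_i)\in\mathcal R,\quad(u-s_i,\mu_i,\sqrt{\delta_i})\in\mathcal R,&1\le i\le k\\ (2w_i,\mu_i,g_i)\in\mathcal R,&k<i\le n\\ (u,w_0,\zeta')\in\mathcal R.\end{cases}$$

**Proof:** *Sufficiency.* Take a solution, and a vector $z$ with $(z_1^2,\dots,z_n^2)\in T$. Let $\tilde v,\tilde\zeta$ be the coordinates of $y(x)+PSz$.

For $i\le k$ we have $(u-s_i,\mu_iz_i^2,\sqrt{\delta_i}z_i)\in\mathcal R$. Adding $(s_i,w_i,\zeta_i)\in\mathcal R$ gives $\tilde\zeta_i^2\le2u(w_i+\mu_iz_i^2)$. For $i>k$ we have $-g_iz_i\le w_i+\mu_iz_i^2$. With $\omega=w_0+\sum_{i=1}^k(w_i+\mu_iz_i^2)$, it follows that

$$\|\tilde\zeta\|^2\le2u\omega,\qquad0\le\omega\le\tilde v-\epsilon u/2,\qquad u\ge0.$$

In type 0 this gives membership in $L$. In type 1 it gives $\tilde v\ge0$ and $\|\tilde\zeta\|^2\le2u\tilde v-u^2\le\tilde v^2$, as required.

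*Necessity.* Assume (1). On $\mathbb R^n_+$ define the concave function

$$F(t)=\|\zeta'\|^2+\sum_{i=1}^k\big(\zeta_i^2+2|\zeta_i|\sqrt{\delta_it_i}+\delta_it_i\big).$$

First suppose that $F$ is not identically zero. Then $F(t^\circ)>0$ for a strictly positive $t^\circ\in T$, and in type 0 constraint (1) forces $u>0$. Put $\psi(F)=\sqrt F$ in type 1 and $\psi(F)=F/(2u)$ in type 0. Choosing the worst signs in $z_i=\pm\sqrt{t_i}$, we obtain

$$H(t):=\psi(F(t))+\sum_{i>k}|g_i|\sqrt{t_i}\le v\qquad\forall\,t\in T.$$

Let $t^*$ maximize $H$ on $T$. All summands of $F$ and of $H$ are concave, so none has slope $-\infty$ at $t^*$ in the direction of $t^\circ$. By maximality, $H$ cannot have slope $+\infty$ in that direction. Consequently:

- $t_i^*>0$ whenever $i\le k$ and $\zeta_i\ne0$;
- $t_i^*>0$ whenever $i>k$ and $g_i\ne0$;
- $F(t^*)>0$ in type 1.

So $H$ extends smoothly to a neighbourhood of $t^*$. Put $\mu=\nabla H(t^*)$. First-order optimality gives $\sigma_T(\mu)=\mu^Tt^*$.

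In type 1 put $u=\sqrt{F(t^*)}$. In both types we then have

$$\psi'(F(t^*))=\frac1{2u},\qquad\psi(F(t^*))=\frac{\epsilon u}2+\frac{F(t^*)}{2u}.$$

Put $w_0=\|\zeta'\|^2/(2u)$, and let $\eta_i=|\zeta_i|+\sqrt{\delta_it_i^*}$ for $i\le k$. The table lists the resulting $\mu_i$ and our choice of the other variables.

| Case | $\mu_i$ | $w_i$ | $s_i$ |
|---|---|---|---|
| $i\le k,\ \zeta_i\ne0$ | $\eta_i\sqrt{\delta_i}/(2u\sqrt{t_i^*})$ | $\lvert\zeta_i\rvert\eta_i/(2u)$ | $u\lvert\zeta_i\rvert/\eta_i$ |
| $i\le k,\ \zeta_i=0$ | $\delta_i/(2u)$ | $0$ | $0$ |
| $i>k,\ g_i\ne0$ | $\lvert g_i\rvert/(2\sqrt{t_i^*})$ | $\lvert g_i\rvert\sqrt{t_i^*}/2$ | |
| $i>k,\ g_i=0$ | $0$ | $0$ | |

All cone constraints of $(RC_T)$ hold, with equality in their quadratic inequalities. Moreover $w_i+\mu_it_i^*$ equals $\eta_i^2/(2u)$ for $1\le i\le k$, and equals $|g_i|\sqrt{t_i^*}$ for $i>k$. The left side of the first constraint is therefore $H(t^*)\le v$.

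Finally, if $F$ is identically zero, then $k=0$ and $\zeta'=0$. Take $w_0=0$, take $u=0$ in type 1, and repeat the argument without the term $\psi(F)$. $\square$

**Corollary 8** *Let $U=\{a:a^TA_ja\le\rho_j^2,\ j=1,\dots,K\}$, where $A_j\succeq0$, $\sum_jA_j\succ0$ and $\rho_j>0$. Suppose that a nonsingular $S$ makes $S^TDS$ diagonal and gives $S^TA_jS=\operatorname{diag}(\alpha_{j1},\dots,\alpha_{jn})$ for all $j$. Then (1) is equivalent to $(RC_T)$ with $\sigma_T(\mu)$ replaced by $\sum_j\rho_j^2\nu_j$ and with the added linear constraints*

$$\nu\ge0,\qquad\sum_j\alpha_{ji}\nu_j\ge\mu_i\quad(i=1,\dots,n).$$

*This system has at most $2n+1$ conic quadratic constraints, for every $K$.*

**Proof:** Apply Theorem 7 to the polytope $T=\{t\ge0:\sum_i\alpha_{ji}t_i\le\rho_j^2\ \forall j\}$, and express $\sigma_T$ by linear programming duality. $\square$

The two-constraint result [3, Theorem 8] permits different centres, but assumes that one of the two optimal multipliers is zero. In an RC, that assumption depends on $x$. Corollary 8 requires a common centre, but allows any number of binding ellipsoids, and its hypotheses concern only the data. Some structural hypothesis is to be expected, since maximizing $\|Qa\|$ over a box is NP-hard for general $Q$.

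### 3.3 Relative errors

Hildebrand's LMI also covers errors whose effect depends linearly on $x$. We show that Theorem 5 has no extension of that generality. We need the following case of a theorem of Averkov [1, Theorem 2 and Proposition 7], which builds on work of Fawzi [9].

**Theorem 9** (Averkov) *Let $\mathcal C$ be a closed convex cone of nonnegative polynomials on $\mathbb R^2$ of degree at most four. Suppose that there are arbitrarily large finite sets $Z\subset\mathbb R^2$ such that, for any two points of $Z$, some member of $\mathcal C$ vanishes at these points and is positive on the rest of $Z$. Then $\mathcal C$ has no conic quadratic representation.*

Let $m=2$, and consider the constraint $x'+x''\in L$ with $x',x''\in\mathbb R^3$. Suppose that $x''$ suffers a common relative error $z_1$, and that the first entry of $x'$ suffers an additive error $z_2$.

**Proposition 10** *The set of all $(x',x'')$ satisfying*

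$$x'+z_2e_0+(1+z_1)x''\in L\qquad\forall\,z:\ z_1^2+z_2^2\le1$$

*has no conic quadratic representation.*

**Proof:** Identify $\mathbb R^3$ with the symmetric $2\times2$ matrices, so that $L$ is the semidefinite cone and $e_0=I$. By convexity and continuity it suffices to take $z=(1-t^2,-2t)/(1+t^2)$ with $t\in\mathbb R$. With $X=x'+2x''$ and $Y=x'$, the condition becomes $X+t^2Y-2tI\succeq0$ for all $t$.

Put $\xi_s=(1,s)$. Let $\mathcal C$ be the closed convex cone of nonnegative polynomials of the form

$$f(s,t)=\xi_s^T(X+t^2Y-2\rho tI)\xi_s,\qquad\rho\ge0.$$

Suppose that our set has a conic quadratic representation. Homogenizing it represents a subcone of $\mathcal C$ that contains all members with $\rho>0$. Adding the representable cone $\{X,Y\succeq0,\ \rho=0\}$ then gives a representation of $\mathcal C$.

We verify the hypothesis of Theorem 9 for the points $(i,i)$, $i=1,2,\dots$. Fix $i\ne j$, and let $M=\begin{pmatrix}1&-c\\c&1\end{pmatrix}$. Define $X$ by $X\xi_i=iM\xi_i$ and $X\xi_j=jM\xi_j$. For $c=\xi_i^T\xi_j/(i+j)$ we find

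$$\xi_j^TX\xi_i=\xi_i^TX\xi_j=\frac{2ij}{i+j}\,\xi_i^T\xi_j,\qquad\xi_i^TX\xi_i=i\|\xi_i\|^2,\qquad\xi_j^TX\xi_j=j\|\xi_j\|^2.$$

Thus $X$ is symmetric. It is positive definite, because $2ij/(i+j)\le\sqrt{ij}$ and $\xi_i,\xi_j$ are linearly independent.

Taking $Y=M^TX^{-1}M$ and $\rho=1$ gives

$$f(s,t)=\|X^{-1/2}(X-tM)\xi_s\|^2.$$

This member of $\mathcal C$ vanishes at $(i,i)$ and $(j,j)$. It is positive whenever $t\notin\{i,j\}$, because $\det(X-tM)$ is a quadratic polynomial with roots $i$ and $j$. This contradicts Theorem 9. $\square$

## 4 The globalized robust counterpart

Following the model of [3, Section 4], let $U_i=\{a:\|a\|_A\le\rho_i\}$, where $\|a\|_A=(a^TAa)^{1/2}$, $A\succ0$ and $0\le\rho_1<\rho_2$. Outside $U_1$ a controlled violation is permitted:

$$\|Q(x+a)-q\|\le p^T(x+a)-r+\theta\big(\max\{0,\|a\|_A-\rho_1\}\big)\qquad\forall\,a\in U_2. \tag{9}$$

Here $\theta$ is continuous and nondecreasing, with $\theta(0)=0$.

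**Corollary 11** *Let $\rho_1=t_0<\dots<t_l=\rho_2$, and suppose that $t\mapsto\theta(t-\rho_1)$ is concave on each interval $[t_{j-1},t_j]$. Then (9) is equivalent to $l+1$ copies of $(RC)$. Copy $j$ has its own variables $(\tau,w)$, has radius $t_j$, and has $r-\theta(t_j-\rho_1)$ in place of $r$.*

**Proof:** For fixed $x$, the function

$$\chi(t)=\max_{\|a\|_A\le1}\big\{\|Q(x+ta)-q\|-p^T(x+ta)+r\big\}$$

is convex. Since $\theta$ is nondecreasing, (9) is equivalent to $\chi(t)-\theta(t-\rho_1)\le0$ on $[\rho_1,\rho_2]$. The left side is convex on each subinterval, so only the points $t_j$ need to be checked. Apply Theorem 5 at each of them. $\square$

This covers every piecewise linear $\theta$. For linear $\theta$, four cones suffice.

## 5 Applications

The following problems are discussed in [3]. In each of them we take $U=\{a:a^TAa\le\rho^2\}$ with $A\succ0$.

**Linear constraints with uncertain coefficients and implementation error.** The requirement

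$$(b+E\pi)^T(x+a)\le c\qquad\forall\,\pi:\|\pi\|\le1,\quad\forall\,a\in U$$

is (1) with $Q=E^T$, $q=0$, $p=-b$ and $r=-c$. Its exact RC is

$$\|E^Tx-\tau h+G^{1/2}w\|\le c-b^Tx-\kappa\tau,\qquad\|(w,\rho)\|\le\tau.$$

Coefficient uncertainty alone gives one cone per constraint, and the implementation error adds just one more.

**Taguchi's method.** Consider the response $b^Tx+z^T(c+E^Tx)+e$, with noise factors normalized to $\|z\|\le1$. The statement that the worst response over noise and implementation error is at most $t$ is (1) with $Q=E^T$, $q=-c$, $p=-b$ and $r=e-t$. Since $r$ may be a variable, minimizing $t$ is a conic quadratic program with two cones.

**Design centering.** Suppose that a region is defined by $K$ conic quadratic constraints, and that we seek the largest ellipsoid $\{x+a:a^TAa\le\rho^2\}$ inside it. Since $\rho$ may be a variable, it suffices to maximize $\rho$ subject to one copy of $(RC)$ per constraint. This is a single conic quadratic program with $2K$ cones.

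## 6 Concluding remarks

Conic quadratic programs written in their implemented variables remain conic quadratic under additive ellipsoidal implementation error. Each cone is replaced by two, and under the hypotheses of Theorem 5(b) this number is generically optimal. Conic quadratic representability also holds for intersections of concentric ellipsoids under simultaneous diagonalizability. It can fail for relative errors.

We have not treated ellipsoids with different centres. We also leave open whether the RC is always conic quadratic representable when the error set is an ellipsoid cut by one halfspace.
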